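\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\db}{\bar d}
\newcommand{\rsc}{\rho_{\rm sc}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ent}{ent}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[The semicircle law for simple graphs with given degrees]{An exact criterion for the semicircle law in random simple graphs with given degrees and growing average degree}
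\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the normalized Laplacian of a uniformly random simple graph with given degrees $d_1,\dots,d_n$ of sum $D$. Assuming only that $D/n\to\infty$, we prove that its rescaled spectral distribution converges to the standard semicircle law if and only if, in probability, a uniformly chosen vertex has degree $\gg\sqrt{D/n}$ and a uniformly chosen neighbor of that vertex has degree $\ll\sqrt D$. No bound on the maximum degree or on the density is assumed. Wang, Li and Huang showed that the first condition suffices for multigraphs from the configuration model. We show that it does not suffice for simple graphs, and that it is necessary in both models when $D/n\to\infty$. If most degrees are $\gg\log(1+D/n)$, we also determine the asymptotic spectral distribution in both models, whether or not it is a semicircle.
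\end{abstract}

\maketitle

\section{Introduction}

\subsection{Backgrounds}

The spectrum of a uniformly random simple $d$-regular graph follows the Kesten--McKay law when $d$ is fixed \cite{Mc}, and the semicircle law when $d$ grows \cite{TVW}. For unequal degrees, the natural matrix in which to look for the semicircle law is the normalized Laplacian. For graphs with independent edges and given expected degrees, the law was obtained by Chung, Lu and Vu \cite{CLV} and by Chen, Chen and Zhu \cite{CCZ}. They require the smallest expected degree to be much larger than the square root of the average one, and the average to be $o(n)$.

Wang, Li and Huang \cite{WLH} treated exactly prescribed degrees, with sum $D$, in the configuration model. Their Theorem 1.4 gives the semicircle law when most degrees are much larger than $\sqrt{D/n}$. They also assert that this condition is necessary. Their argument shows that the moments fail to converge to those of the semicircle, which does not by itself rule out weak convergence.

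The configuration model produces a multigraph. When some degrees are large, it is simple only with very small probability, and it need not resemble the uniform simple graph. Dembo, Lubetzky and Zhang \cite{DLZ} found the limiting spectrum of the adjacency matrix of the configuration model under moment assumptions on the degrees, and discussed simple graphs under further restrictions. Gao and Ohapkin \cite{GO} embedded a graph with independent edges in the uniform simple graph, for instance when all degrees are $o(\sqrt D)$ and $\gg\log n$. Barvinok and Hartigan \cite{BH} showed that for tame dense degree sequences the uniform simple graph is close in cut norm to the maximum entropy matrix. Mehrdad \cite{Me} recently extended this to $D\gg n\log n\log(2+D/n)$.

Approximations at the scale of the adjacency matrix do not control the normalized Laplacian. Vertices of degree about $\sqrt{D/n}$ span only $O(n)$ of the $D/2$ edges. These edges are invisible in the cut norm and in the rescaled adjacency spectrum, yet each gives an entry of order one in the rescaled Laplacian.

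In this paper we decide, for all degree sequences with $D/n\to\infty$, whether the normalized Laplacian of the uniform simple graph obeys the semicircle law. The answer consists of the condition of \cite{WLH} and a second condition, which has no counterpart in the configuration model.

\subsection{Preliminaries}\label{s:prelim}

Let $d_1\ge\dots\ge d_n\ge1$ be integers depending on $n$, with even sum $D$, and put $\db=D/n$. We consider two random graphs on $[n]=\{1,\dots,n\}$ with these degrees.
\begin{itemize}
\item In the \emph{uniform model}, the sequence is assumed to be graphical, and the graph is uniform among its simple realizations.
\item In the \emph{configuration model}, vertex $i$ has $d_i$ half-edges, and the $D$ half-edges are matched uniformly at random.
\end{itemize}
Let $A$ be the adjacency matrix, with loops counted twice, and let $\Delta=\operatorname{diag}(d_1,\dots,d_n)$. We study
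\[
M=\sqrt{\db}\;\Delta^{-1/2}A\Delta^{-1/2},\qquad\text{that is,}\qquad M_{ij}=\sqrt{w_{ij}}\,A_{ij},\quad w_{ij}=\frac{\db}{d_id_j}.
\]
This differs from the normalized Laplacian of \cite{WLH} by a matrix of rank one, which does not affect weak limits. We write $\mu_X$ for the empirical eigenvalue distribution of a symmetric matrix $X$, and $\mu_n=\mu_M$. The semicircle law on $[-2,2]$ is $\rsc$, the L\'evy distance is $\dist$, and $\|\cdot\|$ is the Frobenius norm. For symmetric $n\times n$ matrices \cite[Appendix A]{BS},
\begin{equation}\label{e:pert}
\dist(\mu_X,\mu_Y)\le\frac{\rank(X-Y)}n,\qquad \dist(\mu_X,\mu_Y)^3\le\frac{\|X-Y\|^2}n .
\end{equation}
The first bound also holds for the uniform distance between distribution functions.

Let $\varphi(x)=-x\log x-(1-x)\log(1-x)$ and $\ent(y)=\sum_{i<j}\varphi(y_{ij})$. For a graphical sequence, the \emph{maximum entropy matrix} $p=(p_{ij})_{i\ne j}$ of \cite{BH} is the unique maximizer of $\ent(y)$ among symmetric arrays with $y_{ij}\in[0,1]$ and $\sum_{j\ne i}y_{ij}=d_i$. Put $v_{ii}=0$ and, for $i\neq j$,
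\begin{equation}\label{e:v}
v_{ij}=\begin{cases}p_{ij}(1-p_{ij})&\text{in the uniform model},\\ d_id_j/D&\text{in the configuration model}.\end{cases}
\end{equation}

A symmetric nonnegative matrix $v$ defines a random weighted tree. The root has a uniform type in $[n]$. A vertex of type $i$ has, independently for each $j$, a Poisson number of children of type $j$ with mean $v_{ij}$. An edge between types $i$ and $j$ has weight $\sqrt{w_{ij}}$, and the weight of a walk is the product of the weights of its steps. We denote by $\nu(v)$ the probability measure whose $k$-th moment is the expected total weight of the closed walks of length $k$ from the root. Section~\ref{s:moments} shows that it exists and is unique.

Finally, $U$ is a uniform vertex, independent of the graph, and $U'$ is a uniform neighbor of $U$. Probabilities involving $U'$ include the randomness of the graph.

\subsection{Main Results}

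Consider the two conditions
\begin{align}
d_U/\sqrt{D/n}&\to\infty\quad\text{in probability},\tag{C1}\label{C1}\\
d_{U'}/\sqrt D&\to0\quad\text{in probability}.\tag{C2}\label{C2}
\end{align}
Condition \eqref{C1} is the hypothesis of \cite[Theorem 1.4]{WLH}.

\begin{theorem}\label{t:main}
Suppose that $D/n\to\infty$.
\begin{enumerate}
\item In the uniform model, $\mu_n\to\rsc$ weakly in probability if and only if both \eqref{C1} and \eqref{C2} hold. Under \eqref{C1}, condition \eqref{C2} is equivalent to the deterministic condition
\begin{equation}\label{e:C2det}
\frac1n\sum_{i=1}^n\frac1{d_i}\sum_{a\ne i:\ d_a\ge\varepsilon\sqrt D}p_{ia}\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
\item In the configuration model, $\mu_n\to\rsc$ weakly in probability if and only if \eqref{C1} holds.
\end{enumerate}
\end{theorem}

Sufficiency in part (2) is the theorem of \cite{WLH}, which our argument recovers. In two common situations, the criterion in part (1) can be read directly from the degrees.

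\begin{corollary}\label{c:explicit}
Consider the uniform model with $D/n\to\infty$.
\begin{enumerate}
\item If $d_1=o(\sqrt D)$, then $\mu_n\to\rsc$ weakly in probability if and only if \eqref{C1} holds.
\item If $\db/d_U$ is bounded in probability, then $\mu_n\to\rsc$ weakly in probability if and only if $\sum_{a:\,d_a\ge\varepsilon\sqrt D}d_a=o(D)$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}

The next theorem describes the spectrum when either condition fails, provided that most degrees exceed the logarithm of the average degree.

\begin{theorem}\label{t:law}
Suppose that $d_U/\log(1+\db)\to\infty$ in probability. Then in both models, with $v$ as in \eqref{e:v},
\[
\E\dist\big(\mu_n,\nu(v)\big)\to0 .
\]
In the configuration model it is enough that $d_U\to\infty$ in probability.
\end{theorem}

For simple graphs, both theorems rest on a coupling that is accurate in the weights $w_{ij}$.

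\begin{proposition}\label{p:coupling}
Consider the uniform model. Let $\delta\in(0,1)$, let $I\subseteq\{i\in[n]:i>\delta n\}$ be nonempty, and put $m=\min_{i\in I}d_i$. Suppose that $\theta:=(\log(1+\db)/m)^{1/4}\le1/10$. Let $A'$ be the adjacency matrix of the graph that contains each pair $ij$ independently with probability $p_{ij}$. Then $A$ and $A'$ can be coupled so that $\xi_{ij}=|A_{ij}-A'_{ij}|$ satisfies
\[
\frac1n\sum_{i,j\in I}w_{ij}\,\E\xi_{ij}+\frac1n\sum_{i\in I}\frac1{d_i}\sum_{a=1}^n\E\xi_{ia}\le\frac{C\theta}\delta ,
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{remark}
Theorem~\ref{t:main} does not need the hypothesis of Theorem~\ref{t:law}. For instance, it allows a positive proportion of bounded degrees, although we do not identify the limit in that case. We do not treat bounded average degree, and our statements about $\mu_n$ concern weak convergence only.
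\end{remark}

\subsection{Proof Ideas and Difficulties}

We replace $M$ by a matrix with independent entries, to which the moment method applies. There are two difficulties.

The first is the coupling. The relative entropy of $A$ with respect to $A'$ is $O(n\log(1+\db))$. Revealing the pairs one at a time, as in Marton's argument \cite{Ma}, then handles all pairs with $w_{ij}\ll1/\log\db$. This misses the pairs of low degree vertices, which determine the threshold. We reveal those pairs first. A switching in the style of McKay \cite{Mc2} expresses the conditional probability of such an edge $ij$ through the number of non-edges between the neighborhoods of $i$ and $j$. That number depends on many pairs, and the entropy bound is strong enough to control it. We allow only those switchings that keep the influence of any single pair small. This is why no bound on the maximum degree is needed.

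The second difficulty is necessity, since weak convergence gives no upper bound on moments. We use correlation inequalities to show that, after a perturbation of small rank, the second moment is at most $1+o(1)$. It is strictly smaller if many degrees are $\ll\sqrt{\db}$, which excludes that case. Interlacing then determines the second and fourth moments of a large principal submatrix, and these force \eqref{C1} and $p_{ij}\approx d_id_j/D$ for most pairs. The near-equality case of the same correlation inequality gives \eqref{C2}.

\section{Proof of Proposition \ref{p:coupling}}

\subsection{The Maximum Entropy Matrix}

It is convenient to give $p$ a diagonal. These entries are auxiliary, and $A'$ has no loops.

\begin{lemma}\label{l:p}
There are $p_{11},\dots,p_{nn}\in[0,1]$ such that the following hold. We write $r_i=\sum_{a=1}^np_{ia}\in[d_i,d_i+1]$ and $t_{ij}=nw_{ij}p_{ij}=Dp_{ij}/(d_id_j)$.
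\begin{enumerate}
\item The entry $p_{ij}$ is nonincreasing in each index.
\item For all $i,j,a,b\in[n]$,
\begin{equation}\label{e:four}
p_{ij}\,p_{ab}(1-p_{ia})(1-p_{jb})=(1-p_{ij})\,p_{ia}p_{jb}(1-p_{ab}).
\end{equation}
\item If $a\le j$ and $b\le i$, then
\begin{equation}\label{e:corr}
p_{ia}p_{jb}-p_{ij}p_{ab}\ge p_{ab}(p_{ia}-p_{ij})(p_{jb}-p_{ij})\ge0 .
\end{equation}
\item If $\delta\in(0,1)$ and $i,j>\delta n$, then $t_{ij}\le16/\delta$.
\item Every simple graph with degrees $d_1,\dots,d_n$ has probability at least $e^{-\ent(p)}$ under the law of $A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda>0$, let $y$ maximize $\ent(y)-\lambda\sum_i(y_i-d_i)^2$ over all symmetric arrays with entries in $[0,1]$, where $y_i=\sum_{j\ne i}y_{ij}$. Since $\varphi$ has infinite slope at $0$ and $1$, the maximizer is interior. Hence
\begin{equation}\label{e:logistic}
\frac{y_{ij}}{1-y_{ij}}=e^{\beta_i+\beta_j},\qquad\beta_i=2\lambda(d_i-y_i).
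\end{equation}
We have $\beta_1\ge\dots\ge\beta_n$. Indeed, if $i<j$ and $\beta_i<\beta_j$, then $y_i\le y_j$, which gives $\beta_i\ge\beta_j$. Define $y_{ii}$ by \eqref{e:logistic} as well. As $\lambda\to\infty$, every limit point of $(y_{ij})_{i\ne j}$ satisfies the degree constraints and has entropy at least $\ent(p)$, so it equals $p$. Let $(p_{ii})$ be a limit point of $(y_{ii})$. Properties (1) and (2) hold for $y$ and pass to the limit.

By \eqref{e:logistic}, a graph with degrees $d_1,\dots,d_n$ has log-probability $-\ent(y)+\sum_i\beta_i(d_i-y_i)\ge-\ent(y)$ when edges appear independently with probabilities $y_{ij}$. This gives (5).

Identity \eqref{e:four} rearranges to
\[
(1-p_{ij})(p_{ia}p_{jb}-p_{ij}p_{ab})=p_{ab}(p_{ia}-p_{ij})(p_{jb}-p_{ij}).
\]
With (1), this proves (3) if $p_{ij}<1$. If $p_{ij}=1$, all four entries equal $1$.

For (4), suppose first that $d_i,d_j\le\db/8$. Summing \eqref{e:four} over all $a,b$ gives $p_{ij}(D-nr_i-nr_j)\le r_ir_j$. Since $r_i\le2d_i$, we get $t_{ij}\le8$. Otherwise we may assume that $d_j>\db/8$. By (1), $2d_i\ge r_i\ge jp_{ij}\ge\delta np_{ij}$, so $t_{ij}\le2\db/(\delta d_j)\le16/\delta$.
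\end{proof}

We also need a counting estimate. Bounds of this kind go back to \cite{BH}, and the comparison of graphs with loopless digraphs, on which our proof relies, is the subject of \cite{Me}. We need a version without a factor $\log n$ in the exponent, so we include a proof in Appendix~\ref{s:app}.

\begin{lemma}\label{l:count}
For a graphical sequence, the number $\cN$ of simple realizations is at least $e^{\ent(p)}\prod_i(1+d_i)^{-4}$.
\end{lemma}

By Lemma~\ref{l:p}(5) and Jensen's inequality, the relative entropy of the law of $A$ with respect to that of $A'$ is therefore at most
\begin{equation}\label{e:KL}
\ent(p)-\log\cN\le4n\log(1+\db)=4\theta^4nm .
\end{equation}

\subsection{The Coupling}

Let $L=\{i\in[n]:d_i\le\theta\db\}$. Order the pairs of distinct vertices as follows: first the pairs inside $L$, then the pairs inside $L^c$, and last the mixed pairs, grouped by their endpoint in $L$. For a pair $e$, let $\cF_e$ be generated by the entries of $A$ at earlier pairs, and let $q_e=\bP(A_e=1\mid\cF_e)$. Take independent uniform variables $\omega_e$ on $[0,1]$ and set, in this order,
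\[
A_e=\mathbf 1\{\omega_e\le q_e\},\qquad A'_e=\mathbf 1\{\omega_e\le p_e\}.
\]
Both matrices have the required laws, and $\E\xi_e=\E|q_e-p_e|$. Moreover, $A'_e$ is independent of all entries of $A$ and $A'$ at earlier pairs.

Let $\kappa_e$ be the expected relative entropy of $\mathrm{Bernoulli}(q_e)$ with respect to $\mathrm{Bernoulli}(p_e)$. The chain rule and \eqref{e:KL} give $\sum_e\kappa_e\le4\theta^4nm$. By Taylor's formula, this relative entropy is at least $(q_e-p_e)^2/(2\max(p_e,q_e))$. Since $x\mapsto x^2/(p_e+x)$ is convex, $(\E\xi_e)^2\le2\kappa_e(p_e+\E\xi_e)$. Therefore
\begin{equation}\label{e:xi}
\E\xi_e\le2\kappa_e+\sqrt{2\kappa_ep_e}\le\theta^2p_e+3\theta^{-2}\kappa_e .
\end{equation}
The last term sums to at most $24\theta^2nm$ over ordered pairs. Put $\zeta_i=\sum_a\E\xi_{ia}$. Since $m\le\db/\delta$, we obtain
\begin{equation}\label{e:zeta}
\sum_{i\in I}\frac{\zeta_i}{d_i}\le25\theta^2n,\qquad\sum_{a,b}\E\xi_{ab}\le\frac{25\theta^2D}\delta .
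\end{equation}
The first bound handles the second sum in the proposition.

If $i,j\in I$ are not both in $L$, then $w_{ij}\le1/(\theta m)$. By \eqref{e:xi} and Lemma~\ref{l:p}(4), such pairs contribute at most $16\theta^2n/\delta+24\theta n$ to $\sum w_{ij}\E\xi_{ij}$. It remains to treat the pairs inside $I\cap L$.

\subsection{Switching}

Fix distinct $i,j\in L$. Let $\cB$ be the set of ordered pairs $(a,b)$ of distinct vertices of $L^c$ such that
\begin{equation}\label{e:B}
p_{ia}p_{jb}\le\frac{d_id_j}{\theta D}.
\end{equation}
Since $\sum_{a,b\in L^c}p_{ia}p_{jb}\le d_id_j$, at most $\theta D$ ordered pairs in $L^c$ violate \eqref{e:B}. For an array $y$, define
\[
T(y)=\sum_{(a,b)\in\cB}y_{ab}(1-y_{ia})(1-y_{jb}),\qquad R(y)=\sum_{(a,b)\in\cB}y_{ia}y_{jb}(1-y_{ab}).
\]
If $y=A$ or $y=p$, then $0\le R(y)\le d_id_j\le\theta^2D$ and
\begin{equation}\label{e:T}
D\ge T(y)\ge D-2\sum_{k\in L}d_k-\theta D-nd_i-nd_j\ge(1-5\theta)D .
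\end{equation}

Take a graph containing $ij$ and a pair $(a,b)$ counted by $T$. Replace the edges $ij,ab$ by $ia,jb$. The result is a simple graph with the same degrees, not containing $ij$, in which $(a,b)$ is counted by $R$. This operation is a bijection, and it changes no pair inside $L$ other than $ij$. Hence
\[
\E[A_{ij}T(A)\mid\cF_{ij}]=\E[(1-A_{ij})R(A)\mid\cF_{ij}].
\]
With \eqref{e:T}, this gives first
\begin{equation}\label{e:upper}
q_{ij}\le2d_id_j/D,
\end{equation}
and then
\[
\big|Dq_{ij}-\E[R(A)\mid\cF_{ij}]\big|=\big|\E[A_{ij}(D-T(A)-R(A))\mid\cF_{ij}]\big|\le5\theta Dq_{ij}\le10\theta d_id_j .
\]
By \eqref{e:four} we also have $p_{ij}T(p)=(1-p_{ij})R(p)$, so in the same way $|Dp_{ij}-R(p)|\le10\theta d_id_j$. Thus
\begin{equation}\label{e:low}
nw_{ij}\,\E\xi_{ij}\le20\theta+\frac{\E|R(A)-R(p)|}{d_id_j}.
\end{equation}

\begin{remark}\label{r:upper}
The proof of \eqref{e:upper} works for any $\theta\le1/10$. Hence $\E A_{ij}\le2d_id_j/D$ whenever $d_i,d_j\le\db/10$.
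\end{remark}

\subsection{Conclusion of Proposition \ref{p:coupling}}

Let $i,j\in I\cap L$ be distinct, named so that the mixed pairs at $i$ come after those at $j$. We have
\[
|R(A)-R(A')|\le\sum_{(a,b)\in\cB}\big(\xi_{ia}A_{jb}+A'_{ia}\xi_{jb}+A'_{ia}A'_{jb}\xi_{ab}\big).
\]
By our choice of order, $A'_{ia}$ is independent of $\xi_{jb}$, and $A'_{ia},A'_{jb},\xi_{ab}$ are independent. So \eqref{e:B} and \eqref{e:zeta} give
\begin{equation}\label{e:R1}
\frac{\E|R(A)-R(A')|}{d_id_j}\le\frac{\zeta_i}{d_i}+\frac{\zeta_j}{d_j}+\frac{25\theta}\delta .
\end{equation}
Next,
\[
R(A')-R(p)=\sum_{\cB}(A'_{ia}-p_{ia})A'_{jb}(1-A'_{ab})+\sum_{\cB}p_{ia}(A'_{jb}-p_{jb})(1-A'_{ab})+\sum_{\cB}p_{ia}p_{jb}(p_{ab}-A'_{ab}).
\]
Given the other entries, the first sum is linear in the independent centered variables $A'_{ia}-p_{ia}$, with coefficients at most $\sum_{b\in L^c}A'_{jb}$. Its expected absolute value is therefore at most $\sqrt{d_i}\,d_j$. The second sum similarly contributes at most $d_i\sqrt{d_j}$. By \eqref{e:B}, the third has variance at most $2\sum_{\cB}(p_{ia}p_{jb})^2\le2(d_id_j)^2/(\theta D)$. Since $D\ge m\ge\theta^{-4}\log2$,
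\begin{equation}\label{e:R2}
\frac{\E|R(A')-R(p)|}{d_id_j}\le\frac2{\sqrt m}+\sqrt{\frac2{\theta D}}\le C\theta .
\end{equation}
Insert \eqref{e:R1} and \eqref{e:R2} in \eqref{e:low}, sum over $i,j\in I\cap L$, and use \eqref{e:zeta}. This gives $\sum_{i,j\in I\cap L}w_{ij}\E\xi_{ij}\le C\theta n/\delta$ and completes the proof.\qed

\section{Proof of Theorem \ref{t:law}}

\subsection{Moments Expansion}\label{s:moments}

The computations in this subsection are the standard ones for sparse matrices with independent entries, as in \cite{KSV,Za}. Here $v$ is any symmetric nonnegative matrix with zero diagonal.

Let $\mathcal W_k$ be the set of closed walks of length $2k$ that trace a tree, up to relabeling of the vertices. Each step moves towards the starting point or away from it, and a step away has at most $k$ possible targets. So $|\mathcal W_k|\le(4k)^k$. For $\gamma\in\mathcal W_k$, let $2k_e$ be the number of times that $\gamma$ crosses the edge $e$. The odd moments of $\nu(v)$ vanish, and the factorial moments of the Poisson distribution give
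\begin{equation}\label{e:mom}
\int x^{2k}\,d\nu(v)=\sum_{\gamma\in\mathcal W_k}\frac1n\sum_{\tau:V(\gamma)\to[n]}\ \prod_{e=xy\in E(\gamma)}v_{\tau(x)\tau(y)}\,w_{\tau(x)\tau(y)}^{k_e}.
\end{equation}
Call $v$ \emph{$K$-bounded} if $nw_{ij}v_{ij}\le K$ and $w_{ij}\le K$ whenever $v_{ij}>0$. In that case \eqref{e:mom} is at most $(4kK)^k$, so Carleman's condition holds. For fixed $n$, every $v$ is $K$-bounded for some $K$.

Keep $n$ fixed, and join $(i,x),(j,y)\in[n]\times[N]$ independently with probability $v_{ij}/N$ by an edge of weight $\sqrt{w_{ij}}$. As $N\to\infty$, only walks that trace trees contribute to the moments of the expected spectral distribution of this graph, and these moments converge to \eqref{e:mom}. Thus $\nu(v)$ exists, is unique, and is the limit of these distributions. Applying the rank inequality to these graphs gives the following bound. If $v'$ is obtained from $v$ by setting to zero $k$ rows and the corresponding columns, and then further entries of sum at most $k'$, then
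\begin{equation}\label{e:nurank}
\dist(\nu(v),\nu(v'))\le(2k+k')/n .
\end{equation}

\begin{lemma}\label{l:indep}
Let $K$ be fixed and let $v=v^{(n)}$ be $K$-bounded. Let $X$ be symmetric with zero diagonal and $X_{ij}=\sqrt{w_{ij}}(Y_{ij}-\E Y_{ij})$ for $i<j$, where the $Y_{ij}$ are independent Bernoulli or Poisson variables of variance $v_{ij}$. Then $\E\dist(\mu_X,\nu(v))\to0$.
\end{lemma}

\begin{proof}
For $\ell\ge2$, both distributions have $2\ell$-th central moment $v_{ij}+O_\ell(v_{ij}^2+v_{ij}^\ell)$. Hence $\E X_{ij}^{2\ell}=v_{ij}w_{ij}^\ell+O(n^{-2})$ for $\ell\ge1$, and $\E|X_{ij}|^\ell=O(1/n)$ for $\ell\ge2$.

Expand $n^{-1}\E\Tr X^k$ over closed walks. A walk that uses some edge only once contributes zero. The walks of a given shape with $u$ vertices and $u'$ distinct edges contribute $O(n^{u-u'-1})$, so only trees survive. They give the $k$-th moment of $\nu(v)$ up to $O(1/n)$, because noninjective maps $\tau$ contribute $O(1/n)$ to \eqref{e:mom}. The same count for pairs of walks sharing an edge shows that $\Var(n^{-1}\Tr X^k)=O(1/n)$.

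Along any subsequence on which the moments of $\nu(v)$ converge, their limits satisfy Carleman's condition. So $\nu(v)$ and $\mu_X$ converge to the same measure along it, the latter in probability.
\end{proof}

\subsection{Reduction to Independent Entries}

From now on $v$ is given by \eqref{e:v}. For fixed $\delta\in(0,1/4)$, put
\[
I_\delta=\{i:\delta n<i\le(1-\delta)n\},\qquad m=\min_{i\in I_\delta}d_i .
\]
Let $M^\delta$ and $v^\delta$ be obtained from $M$ and $v$ by setting to zero all entries outside $I_\delta\times I_\delta$. By \eqref{e:pert} and \eqref{e:nurank},
\begin{equation}\label{e:trim}
\dist(\mu_n,\mu_{M^\delta})\le4\delta+o(1),\qquad\dist(\nu(v),\nu(v^\delta))\le4\delta+o(1).
\end{equation}
In the uniform model, $A'$ is as in Proposition~\ref{p:coupling}. In the configuration model, let $A'_{ij}=A'_{ji}$, for $i<j$, be independent Poisson variables with means $d_id_j/D$. In both cases put $X_{ij}=\sqrt{w_{ij}}(A'_{ij}-\E A'_{ij})$ for distinct $i,j\in I_\delta$, and $X_{ij}=0$ otherwise.

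\begin{lemma}\label{l:reduce}
Suppose that $m\gg\log(1+\db)$ in the uniform model, or that $m\to\infty$ in the configuration model. Then there is a coupling with $\E\dist(\mu_{M^\delta},\mu_X)\to0$.
\end{lemma}

\begin{proof}
Call a matrix \emph{negligible} if it is the sum of a matrix of rank $o(n)$ and a matrix $Z$ with $\E\|Z\|^2=o(n)$. If the sum is symmetric, both parts can be symmetrized. By \eqref{e:pert}, it suffices to make $M^\delta-X$ negligible.

\emph{The uniform model.} By Proposition~\ref{p:coupling}, we only need to show that $(\sqrt{w_{ij}}\,p_{ij})_{i,j\in I_\delta}$ is negligible. We may include its diagonal, which has squared norm at most $16/\delta$. Let $\ell=\lceil\sqrt n\rceil$ and $\check p_{ij}=p_{i^*j}$, where $i^*=\min(n,\ell\lceil i/\ell\rceil)$. The matrix $(\sqrt{w_{ij}}\,\check p_{ij})$ has rank at most $\ell$. Monotonicity gives $0\le p_{ij}-\check p_{ij}\le p_{ij}$ and $\sum_i(p_{ij}-\check p_{ij})\le\ell$. By Lemma~\ref{l:p}(4),
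\[
\sum_{i,j\in I_\delta}w_{ij}(p_{ij}-\check p_{ij})^2\le\frac{16}{\delta n}\sum_{i,j}(p_{ij}-\check p_{ij})\le\frac{16\ell}\delta=o(n).
\]

\emph{The configuration model.} As in \cite{DLZ}, we compare with a Poisson multigraph. Let $\Pi$ be the $D\times D$ permutation matrix of the matching. Its off-diagonal entries have mean $1/(D-1)$. Two distinct pairs of half-edges have covariance $-(D-1)^{-2}$ if they intersect, and $2(D-1)^{-2}(D-3)^{-1}$ otherwise. The covariance matrix, indexed by unordered pairs, thus has absolute row sums at most $4/(D-1)$. Hence
\begin{equation}\label{e:var}
\Var(x^\top\Pi y)\le\frac{8\|x\|^2\|y\|^2}{D-1}\qquad(x,y\in\mathbb R^D).
\end{equation}

Independently of $\Pi$, let $(N_1,\dots,N_n)$ be multinomial with $D$ trials and probabilities $d_i/D$. Reassign half-edges from vertices with $N_i<d_i$ to vertices with $N_i>d_i$, by a rule depending only on $(N_i)$, so that vertex $i$ owns $N_i$ of them. For $i\in I_\delta$, let the $i$-th columns of $F$ and $F'$ be $d_i^{-1/2}$ times the indicator vectors of the half-edges of $i$ before and after the reassignment. The $I_\delta\times I_\delta$ block of $M$ is $\sqrt{\db}\,F^\top\Pi F$.

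We have $\|F-F'\|^2=\sum_{i\in I_\delta}|N_i-d_i|/d_i$ and $\Var N_i\le d_i$. Put $\bar\Pi=\Pi-\E\Pi$. Applying \eqref{e:var} to each entry of $(F-F')^\top\bar\Pi F$ and $F'^\top\bar\Pi(F-F')$, and then using Cauchy--Schwarz, we get
\[
\db\;\E\|F^\top\bar\Pi F-F'^\top\bar\Pi F'\|^2\le\frac Cn\,\E\Big[\|F-F'\|^2\big(\|F\|^2+\|F'\|^2\big)\Big]\le\frac{C'n}{\sqrt m}.
\]
The part involving $\E\Pi$ is a matrix of rank at most two plus the diagonal matrix with entries $\sqrt{\db}\,(N_i/d_i-1)/(D-1)$. So the effect of the reassignment is negligible.

The new multigraph has the law of $D/2$ independent edges whose endpoints are independent with distribution $(d_i/D)_i$. Add or delete edges so that their number becomes an independent Poisson variable with mean $D/2$. This involves $O(\sqrt D)$ edges in expectation. With the weights $\sqrt{w_{ij}}$, they contribute independent, identically distributed matrices, with mean of rank one and expected squared norm at most $4\db(n/D)^2=4/\db$. Since $\sqrt D/\db\le\sqrt n$, this change is negligible too.

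The multiplicities off the diagonal are now the variables $A'_{ij}$. The full mean matrix $(d_id_j/D)$ has rank one, and each weighted diagonal entry has variance $2/n$. Removing the mean and the diagonal leaves $X$.
\end{proof}

\subsection{Conclusion of Theorem \ref{t:law}}

At least $\delta n$ vertices have degree at most $m$, so the hypothesis of the theorem implies that of Lemma~\ref{l:reduce}. In both models,
\[
v_{ij}\le\E A'_{ij}\le\frac{16}{\delta nw_{ij}}\qquad\text{for distinct }i,j\in I_\delta.
\]
Fix $K\ge16/\delta$, and set to zero the entries of $X$ and $v^\delta$ at which $w_{ij}>K$. The removed part of $X$ is the difference of a matrix with at most $16n/(\delta K)$ nonzero entries in expectation and a deterministic matrix of squared norm $O(1)$. The removed entries of $v^\delta$ sum to at most $16n/(\delta K)$. Lemma~\ref{l:indep} applies to what remains. With \eqref{e:pert}, \eqref{e:nurank}, \eqref{e:trim} and Lemma~\ref{l:reduce}, it gives
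\[
\limsup_{n\to\infty}\E\dist(\mu_n,\nu(v))\le8\delta+\frac{32}{\delta K}.
\]
Let $K\to\infty$ and then $\delta\to0$.\qed

\section{Proof of Theorem \ref{t:main} and Corollary \ref{c:explicit}}

Throughout this section $\db\to\infty$. Put $s_{ij}=nw_{ij}v_{ij}$. For $i\ne j$, this equals $1$ in the configuration model and $t_{ij}(1-p_{ij})$ in the uniform model. Let $\tilde U$ be an independent copy of $U$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$ with $\delta$ and $\varepsilon$ fixed.

\subsection{Large Degrees}

Consider the uniform model. For $\varepsilon>0$, put
\[
H=\{a:d_a\ge\varepsilon\sqrt D\},\qquad h_i=\frac1{r_i}\sum_{a\in H}p_{ia},\qquad\bar h=\frac1n\sum_{i=1}^nh_i .
\]
If $k\le i$, $a\in H$ and $b\notin H$, then $a<b$, and \eqref{e:corr} gives $p_{ka}p_{ib}\le p_{ia}p_{kb}$. Summing over $a$ and $b$ shows that $h_k\le h_i$. Since $r_i$ is nonincreasing, Chebyshev's sum inequality yields
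\begin{equation}\label{e:vol}
\sum_{a\in H}r_a=\sum_ir_ih_i\le(D+n)\bar h .
\end{equation}

Suppose that \eqref{C1} holds. The $i$-th term of the average in \eqref{e:C2det} differs from $h_i$ by $O(1/d_i)$, so this average is $\bar h+o(1)$. Also
\[
\bP(U'\in H)=\frac1n\sum_i\frac1{d_i}\sum_{a\in H}\E A_{ia}.
\]
By Proposition~\ref{p:coupling} with $I=I_\delta$, this differs from the average in \eqref{e:C2det} by at most $2\delta+o(1)$, for every $\delta$. Hence, under \eqref{C1}, conditions \eqref{C2} and \eqref{e:C2det} are both equivalent to
\begin{equation}\label{e:hbar}
\bar h\to0\qquad\text{for every }\varepsilon>0 .
\end{equation}

\subsection{Sufficiency}

Assume \eqref{e:hbar} in the uniform model, and fix $\varepsilon\le1/4$. By \eqref{e:vol}, $\sum_{a\in H}r_a=o(D)$, and so $|H|=o(\sqrt D)=o(n)$. For $i,j\notin H$,
\[
D+n\ge\sum_{a,b\notin H}p_{ab}(1-p_{ia})(1-p_{jb})\ge D-2\sum_{a\in H}r_a-2(\varepsilon\sqrt D+1)^2=(1-2\varepsilon^2-o(1))D .
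\]
Sum \eqref{e:four} over $a,b\notin H$. The right side is at most $r_ir_j\le(\varepsilon^2+o(1))D$, so $p_{ij}\le2\varepsilon^2$ for all $i,j\notin H$ when $n$ is large. Using this bound for $p_{ij}$ and $p_{ab}$ in the same sum, we obtain
\begin{equation}\label{e:s}
s_{ij}=\big(1+O(\varepsilon^2)+o(1)\big)\frac{r_ir_j}{d_id_j}(1-h_i)(1-h_j)\qquad\text{for distinct }i,j\notin H .
\end{equation}
If \eqref{C1} also holds, then $r_U/d_U\to1$ in probability. Since $\varepsilon$ is arbitrary, $s_{U\tilde U}\to1$ in probability. In the configuration model this last statement is trivial.

Now consider either model under the stated conditions. On $I_\delta\times I_\delta$ we have $s_{ij}\le16/\delta$, and $w_{ij}\to0$ uniformly by \eqref{C1}. In \eqref{e:mom} for $v^\delta$, every walk with some $k_e\ge2$ therefore contributes $o(1)$. The other walks are counted by the $k$-th Catalan number, and each contributes $(1-2\delta)^{k+1}+o(1)$. So $\nu(v^\delta)$ converges to a measure with an atom of mass $2\delta$ at $0$, whose remaining mass follows the semicircle law of variance $1-2\delta$. This measure tends to $\rsc$ as $\delta\to0$. By Theorem~\ref{t:law} and \eqref{e:trim}, $\mu_n\to\rsc$ in probability.

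\subsection{Small Degrees}

In this and the next two subsections we assume that $\mu_n\to\rsc$ in probability. Fix $\varepsilon>0$, and put
\[
V_0=\{i:d_i<\varepsilon\sqrt{\db}\},\qquad V_1=[n]\setminus V_0,\qquad\alpha=|V_0|/n .
\]
The degrees in $V_0$ sum to $o(D)$.

\begin{lemma}\label{l:second}
In the uniform model,
\begin{align}
\frac1{n^2}\sum_{i,j\in V_1}t_{ij}&\le(1-\alpha)^2+o(1),\label{e:11}\\
\sum_{j\in V_1}w_{ij}\,\E A_{ij}&\le1-\alpha+o(1)\qquad\text{uniformly in }i\in V_0.\label{e:01}
\end{align}
\end{lemma}

\begin{proof}
Put $u_i=1/d_i$. Let $\Sigma_0,\Sigma_1,\Sigma_2$ be the sums over $i,j\in V_1$ of $p_{ij}$, $p_{ij}u_i$ and $p_{ij}u_iu_j$. The quantity
\[
(p_{ia}p_{jb}-p_{ij}p_{ab})(u_j-u_a)(u_i-u_b)
\]
is unchanged when $a$ is exchanged with $j$, or $b$ with $i$. By \eqref{e:corr} it is therefore always nonnegative. Its sum over $V_1^4$ is $4(\Sigma_1^2-\Sigma_0\Sigma_2)$. Since $\Sigma_0\ge(1-o(1))D$ and $\Sigma_1\le\sum_{i\in V_1}r_i/d_i=(1+o(1))|V_1|$, we get $D\Sigma_2\le(1+o(1))|V_1|^2$. This is \eqref{e:11}.

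Now fix $i\in V_0$, and put $\pi_{jk}=\bP(A_{ij}=1,A_{ik}=0)$ for $j,k\in V_1$. Let $j\ne k$ and $d_j\le d_k$. Condition on $A_{jk}$, on the edges avoiding $j$ and $k$, and on $A_{xj}+A_{xk}$ for every $x\notin\{j,k\}$. The vertices $x$ adjacent to exactly one of $j,k$ are then split uniformly into two sets of sizes $d_j-c$ and $d_k-c$, for some $c\ge0$. Since $(d_j-c)/d_j\le(d_k-c)/d_k$, we get $\pi_{jk}/d_j\le\pi_{kj}/d_k$. Pairing the terms $(j,k)$ and $(k,j)$ now gives
\[
\sum_{j,k\in V_1}\frac{d_k}{d_j}\pi_{jk}\le\sum_{j,k\in V_1}\pi_{jk}\le d_i|V_1| .
\]
The neighbors of $i$ have total degree at most $nd_i=o(D)$. So the left side is at least $(1-o(1))D\sum_{j\in V_1}\E A_{ij}/d_j$, and \eqref{e:01} follows.
\end{proof}

\begin{lemma}\label{l:alpha}
In both models, $\limsup_{n\to\infty}\alpha\le4\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Obtain $M^\circ$ from $M$ by setting to zero the block $V_0\times V_0$ and the rows and columns with index at most $\delta n$. We have $\E A_{ij}\le2d_id_j/D\le2\varepsilon^2/n$ on $V_0\times V_0$. This is Remark~\ref{r:upper} in the uniform model, and is immediate in the configuration model. Hence $\E\rank(M-M^\circ)\le2(\delta+\varepsilon^2)n$.

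In the uniform model, Lemma~\ref{l:second} and Proposition~\ref{p:coupling} with $I=\{i\in V_1:i>\delta n\}$ give
\begin{equation}\label{e:deficit}
n^{-1}\E\|M^\circ\|^2\le(1-\alpha)^2+2\alpha(1-\alpha)+o(1)=1-\alpha^2+o(1).
\end{equation}

In the configuration model, we also subtract $\sqrt{w_{ij}}\,d_id_j/(D-1)$ from each retained entry of $M^\circ$. This is a change of rank at most two. For $i\ne j$,
\[
\E A_{ij}=\frac{d_id_j}{D-1},\qquad\E[A_{ij}(A_{ij}-1)]\le\frac{(d_id_j)^2}{(D-1)(D-3)}.
\]
Retained indices have $d_i\le\db/\delta=o(D)$, so $\Var A_{ij}\le(1+o(1))d_id_j/D$. By \eqref{e:var}, the diagonal contributes $O(1)$ to $\E\|M^\circ\|^2$. Thus \eqref{e:deficit} holds here too.

The function $f(x)=\min(x^2,4)$ has total variation $8$, and $\int f\,d\rsc=1$. By the rank inequality for distribution functions,
\[
1+o(1)=\E\int f\,d\mu_n\le1-\alpha^2+16(\delta+\varepsilon^2)+o(1).
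\]
Let $\delta\to0$.
\end{proof}

\subsection{Necessity of \eqref{C1}}

Fix a small $\delta$, and apply Lemma~\ref{l:alpha} with $\varepsilon=\delta/8$. For large $n$ we get $I_\delta\subseteq V_1$, so $m\ge\delta\sqrt{\db}/8$ and $v^\delta$ is $64\delta^{-2}$-bounded. Lemmas~\ref{l:indep} and~\ref{l:reduce} give $\E\dist(\mu_{M^\delta},\nu(v^\delta))\to0$.

Consider any subsequential limit of $\nu(v^\delta)$. By Cauchy interlacing it is supported on $[-2,2]$, and its distribution function is within $4\delta$ of that of $\rsc$. Each moment of $\nu(v^\delta)$ is bounded in $n$, so the moments converge along the subsequence. The second and fourth moments of $\nu(v^\delta)$ therefore satisfy
\[
\mathfrak m_2=1+O(\delta)+o(1),\qquad\mathfrak m_4=2+O(\delta)+o(1).
\]
Put $\sigma_i=n^{-1}\sum_{j\in I_\delta}s_{ij}$ for $i\in I_\delta$, and $\sigma_i=0$ otherwise. By \eqref{e:mom},
\[
\mathfrak m_2=\frac1n\sum_i\sigma_i,\qquad\mathfrak m_4=\frac2n\sum_i\sigma_i^2+\frac1{n^2}\sum_{i,j\in I_\delta}s_{ij}w_{ij}.
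\]
Hence
\begin{equation}\label{e:key}
\frac2n\sum_{i=1}^n(\sigma_i-1)^2+\frac1{n^2}\sum_{i,j\in I_\delta}s_{ij}w_{ij}=\mathfrak m_4-4\mathfrak m_2+2=O(\delta)+o(1).
\end{equation}

We claim that in the uniform model
\begin{equation}\label{e:flat}
\db=o(n),\qquad\text{and}\qquad t_{U\tilde U}\to1,\quad s_{U\tilde U}\to1\quad\text{in probability}.
\end{equation}
Since $t_{ij}p_{ij}\le t_{ij}-s_{ij}$, the bound \eqref{e:11} and the estimate for $\mathfrak m_2$ give $n^{-2}\sum_{i,j\in I_\delta}t_{ij}p_{ij}=O(\delta)+o(1)$. Suppose that $\db\ge cn$ along a subsequence, with $c>0$. Then $t_{ij}\ge cp_{ij}$ and $n^{-2}\sum_{i,j\in I_\delta}p_{ij}\ge c-4\delta-o(1)$. By Cauchy--Schwarz, $c(c-4\delta)^2=O(\delta)$ for all small $\delta$, which is false. So $\db=o(n)$.

It follows that $p_{ij}\le16\db/(\delta^3n)=o(1)$ on $I_\delta\times I_\delta$. Then \eqref{e:four} gives $t_{ij}t_{ab}=(1+o(1))t_{ia}t_{jb}$, uniformly for indices in $I_\delta$. Summing over $a,b\in I_\delta$, we find $\mathfrak m_2t_{ij}=\sigma_i\sigma_j+o(1)$. By \eqref{e:key}, $n^{-2}\sum_{i,j\in I_\delta}|t_{ij}-1|=O(\sqrt\delta)+o(1)$, and the same holds with $s_{ij}$ in place of $t_{ij}$. Since $\delta$ is arbitrary, \eqref{e:flat} follows.

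Thus $s_{U\tilde U}\to1$ in probability in both models. If \eqref{C1} fails, there are $K,c>0$ such that $\bP(d_U\le K\sqrt{\db})\ge c$ along a subsequence. Any two such vertices have $w_{ij}\ge K^{-2}$. The second term in \eqref{e:key} is then at least $(c-2\delta)^2/K^2-o(1)$, which is impossible for small $\delta$. This proves \eqref{C1}, and completes part (2) of Theorem~\ref{t:main}.

\subsection{Necessity of \eqref{C2}}

Consider the uniform model. It remains to prove \eqref{e:hbar}. Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/4)$, and put $W=\{a:a\le(1-\delta)n\}$. By \eqref{e:flat} and \eqref{C1}, we can choose $i,j\notin W$, depending on $n$, with $t_{ij}\to1$ and $d_i,d_j\to\infty$. They satisfy $d_i,d_j\le2\db=o(\sqrt D)$. Also $|H|\le\sqrt D/\varepsilon=o(n)$, so $H\subseteq W$ for large $n$.

Let $a\in H$. We have $p_{ab}\le p_{ia}p_{jb}/p_{ij}$ for $b\le i$ by \eqref{e:corr}, and $p_{ab}\le p_{ia}$ for $b>i$ by monotonicity. Therefore, for large $n$,
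\[
d_a\le p_{ia}\Big(\frac{r_j}{p_{ij}}+n\Big)\le p_{ia}\,\frac{4D}{d_i}.
\]
So $p_{ia}\ge d_id_a/(4D)$ for $a\in H$, and likewise $p_{jb}\ge d_jd_b/(4D)$ for $b\in H$. In particular, $p_{ij}=o(p_{ia})$ and $p_{ij}=o(p_{jb})$, uniformly in $a,b\in H$. By \eqref{e:four},
\[
p_{ab}\ge(1-p_{ij})\frac{p_{ia}p_{jb}}{p_{ij}}(1-p_{ab})\ge\frac{\varepsilon^2}{17}(1-p_{ab}),
\]
so $p_{ab}\ge\varepsilon^2/18$ for $a,b\in H$.

Now sum \eqref{e:corr} over $a,b\in W$, keeping only the terms with $a,b\in H$ in the lower bound. The vertices outside $W$ have the smallest degrees, so their degrees sum to at most $(\delta+o(1))D$. We obtain
\[
(1-o(1))\frac{\varepsilon^2}{18}\,r_ir_jh_ih_j\le r_ir_j-p_{ij}(1-2\delta-o(1))D=(2\delta+o(1))\,r_ir_j .
\]
Since $h_k$ is nondecreasing in $k$, every $k\in W$ has $h_k^2\le h_ih_j\le36\delta/\varepsilon^2+o(1)$. Hence $\bar h\le\delta+6\sqrt\delta/\varepsilon+o(1)$. Letting $\delta\to0$ proves \eqref{e:hbar} and completes the proof of Theorem~\ref{t:main}.\qed

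\subsection{Proof of Corollary \ref{c:explicit}}

In part (1), condition \eqref{C2} is automatic. In part (2), condition \eqref{C1} is automatic. If \eqref{C2} holds, then $\sum_{a\in H}d_a=o(D)$ by \eqref{e:vol} and \eqref{e:hbar}. Conversely, for every $K>0$,
\[
\bP(U'\in H)\le\bP(d_U<\db/K)+\frac KD\sum_{a\in H}d_a .
\]
So if $\sum_{a\in H}d_a=o(D)$ for every $\varepsilon$, then \eqref{C2} holds.\qed

\section{Examples}

In each example the parameters are chosen so that the sequence is graphical.

\begin{example}[Heavy tails]
Suppose that $1\ll\db\ll n$ and $c\db\le d_i\le C\db\,(n/i)^\gamma$, for fixed $c,C>0$ and $0<\gamma<1$. Then $|H|\le\sqrt D/\varepsilon=o(n)$, and any $o(n)$ vertices have total degree $o(D)$. By Corollary~\ref{c:explicit}(2), the uniform model obeys the semicircle law. This covers power laws with any exponent larger than $2$, even when $d_1\gg\sqrt D$.
\end{example}

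\begin{example}[The two models differ]
Let $1\ll k\ll n$. Give $k$ vertices degree $n-1$ and all others degree $2k$. Then $\db\sim3k$ and $d_n\gg\sqrt{\db}$, so the configuration model has limit $\rsc$. In the uniform model, deleting the $k$ vertices of full degree leaves a uniform $k$-regular graph. On it, $M$ equals $(\sqrt3/2+o(1))A/\sqrt k$. By \cite{TVW}, the limit is the semicircle law of variance $3/4$.
\end{example}

\begin{example}[Large degrees with a small sum]
Let $k\ll\ell\ll\min(k^2,n)$. Give $k$ vertices degree $n-1$, half of the others degree $2k$, and the rest degree $\ell$. Then $\db\sim\ell/2$ and \eqref{C1} holds. The degrees exceeding $\varepsilon\sqrt D$ sum to $o(D)$. In the uniform model, however, $U'$ has degree $n-1$ with probability tending to $1/4$, so $\mu_n$ does not converge to $\rsc$. Thus the hypothesis of Corollary~\ref{c:explicit}(2) cannot be weakened to \eqref{C1}.
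\end{example}

\begin{example}[The critical regime]
Let $1\ll\db\ll n$ and fix $a>0$. Give half of the vertices a common degree asymptotic to $a\sqrt{\db}$, and the other half a common degree asymptotic to $2\db$. This is the regime of the simulation with degrees $10$ and $200$ in \cite[Section 4]{WLH}. In both models $s_{ij}\to1$ uniformly for $i\ne j$; in the uniform model this is \eqref{e:s} with $H=\emptyset$. Also, $w_{ij}$ tends to $a^{-2}$ on pairs of low degree vertices, and to $0$ on all other pairs. Every term of \eqref{e:mom} therefore converges. By Theorem~\ref{t:law}, the two models have the same limit, which has second moment $1$ and fourth moment $2+1/(4a^2)$.
\end{example}

\appendix
\section{Proof of Lemma \ref{l:count}}\label{s:app}

Let $\vec\cN$ be the number of $0$--$1$ matrices with zero diagonal whose $i$-th row and $i$-th column both sum to $d_i$. We view these matrices as loopless digraphs.

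\emph{Step 1: counting digraphs.} We use the following theorem of Gurvits \cite[Example 1.2 and Corollary 3.6]{Gu}. Let $f$ be a polynomial with nonnegative coefficients. Suppose that $f$ is either univariate with real roots, or homogeneous and nonzero whenever all variables have positive real part. Then the coefficient of $x^k=\prod_ix_i^{k_i}$ in $f$ is at least
\[
\prod_i\psi(k_i)\cdot\inf_{x>0}\frac{f(x)}{x^k},\qquad\text{where }\psi(\ell)=\frac{\ell^\ell e^{-\ell}}{\ell!}.
\]
For $\ell\ge1$ we have $\psi(\ell)\ge1/(e\sqrt\ell)$.

Let $f_j(x)$ be the coefficient of $y^{d_j}$ in $\prod_{i\ne j}(1+x_iy)$. For $z>0$ and $q\in[0,1]$, the weighted AM--GM inequality gives $1+z\ge e^{\varphi(q)}z^q$. Since $\sum_{i\ne j}p_{ij}=d_j$, the univariate case of the theorem yields
\[
f_j(x)\ge\psi(d_j)\prod_{i\ne j}e^{\varphi(p_{ij})}x_i^{p_{ij}}\qquad(x>0).
\]
Each $f_j$ is an elementary symmetric polynomial. By the Gauss--Lucas theorem applied to $\prod_{i\ne j}(y+x_i)$, it is nonzero when all $x_i$ have positive real part. Now $\vec\cN$ is the coefficient of $\prod_ix_i^{d_i}$ in $\prod_jf_j$, so the homogeneous case gives
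\begin{equation}\label{e:A1}
\vec\cN\ge e^{2\ent(p)}\prod_i\psi(d_i)^2\ge e^{2\ent(p)}\prod_i(1+d_i)^{-4}.
\end{equation}

\emph{Step 2: correcting parities.} Call an arc \emph{single} if its reverse is absent. At each vertex, equally many single arcs enter and leave. So every connected component formed by the single arcs has an Euler circuit. Call the digraph \emph{even} if every such component has an even number of arcs. Since $D$ is even, the number of components with an odd number of arcs is always even. Group these components in pairs.

For one such pair, let $(a_t)_{t\in\mathbb Z}$ run forwards along an Euler circuit of the first component, and let $(c_t)_{t\in\mathbb Z}$ run backwards along one of the second. The vertices $a_t$ and $c_t$ are joined by either zero or two arcs. This number has an odd period in $t$, so it takes the same value at two consecutive times. Thus there are single arcs $a\to a'$ in the first component and $c'\to c$ in the second, such that the pairs $ac$ and $a'c'$ are both empty or both double.
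\begin{itemize}
\item If both are empty, delete $a\to a'$ and $c'\to c$, and add $a\to c$ and $c'\to a'$.
\item If both are double, add $a'\to a$ and $c\to c'$, and delete $c\to a$ and $a'\to c'$.
\end{itemize}
In both cases all degrees are preserved, and the single arcs $a\to a'$, $c'\to c$ are replaced by the single arcs $a\to c$, $c'\to a'$. Removing one arc from an Euler circuit leaves a connected trail, so the two components merge into one with an even number of arcs. Doing this for every pair produces an even digraph.

The operation can be undone once the two new single arcs are marked, because the state of the pair $aa'$ tells the two cases apart. A component with $\ell$ arcs admits at most $1+\binom\ell2\le\ell^2$ markings, and $\ell$ is at most the product of $1+d_i$ over its vertices. Hence the number $\vec\cN_{\rm even}$ of even digraphs satisfies
\begin{equation}\label{e:A2}
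\vec\cN\le\vec\cN_{\rm even}\prod_i(1+d_i)^2 .
\end{equation}

\emph{Step 3: from digraphs to pairs of graphs.} Group the even digraphs by the undirected graph $\Gamma_2$ of double pairs and the undirected graph $\Gamma_1$ of single pairs. The digraphs in one group correspond to the Eulerian orientations of $\Gamma_1$.

Let $\Gamma$ be a nontrivial component of $\Gamma_1$, with degrees $2k_i$. Let $O$ be the number of its Eulerian orientations. Let $B$ be the number of its \emph{balanced} colorings, that is, red--blue edge colorings with $k_i$ red edges at each vertex $i$. By the BEST theorem \cite{BEST}, each Eulerian orientation has at least $\prod_i(k_i-1)!$ directed Euler circuits. Each circuit has even length, so it has two alternating colorings, and both are balanced. Conversely, a balanced coloring alternates along at most $2\prod_ik_i!$ directed circuits. Indeed, such a circuit is determined by its direction and by a matching of red edges to blue edges at each vertex. Therefore $O\le B\prod_ik_i$, where $k_i\le d_i$.

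Given a balanced coloring of $\Gamma_1$, adding $\Gamma_2$ to each color class produces an ordered pair of simple graphs with degrees $d_1,\dots,d_n$. This pair determines $\Gamma_1$, $\Gamma_2$ and the coloring. So $\vec\cN_{\rm even}\le\cN^2\prod_id_i$. With \eqref{e:A1} and \eqref{e:A2}, we conclude that $\cN^2\ge e^{2\ent(p)}\prod_i(1+d_i)^{-7}$, which proves the lemma.\qed

\end{document}
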